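# Irreversible Perturbations of the Unadjusted Langevin Algorithm on Curved Ridges: Square-Root and Fourth-Root Speedups

Claude

*Autonomous unpublished manuscript*

## Abstract

Irreversible perturbations speed up Langevin diffusions, but they also force smaller step sizes. It has been unclear whether, after discretization, they achieve anything that a reversible preconditioner cannot. We prove that they do, by polynomial factors, for targets concentrated within distance $\varepsilon$ of a smooth compact hypersurface of $\mathbb R^d$.

At fixed total variation error, the unadjusted Langevin algorithm (ULA) needs $\Omega(\varepsilon^{-2})$ gradient evaluations with any constant preconditioner, and also with the Fisher-optimal perturbation of Zhu, Marzouk, Spiliopoulos and Zhang. A state-independent skew-symmetric perturbation of size $1/\varepsilon$, chosen without knowing the shape of the ridge, lowers the cost to $O(\varepsilon^{-1})$. On every non-convex ridge in the plane, this order is optimal over all step sizes, constant preconditioners and constant perturbations.

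Applying the perturbation to an extrapolation of the last two gradients lowers the cost to $O(\varepsilon^{-1/2})$, still with one gradient per step. By comparison, unadjusted Hamiltonian Monte Carlo with any constant mass matrix needs $\Omega(\varepsilon^{-1})$. The speedups arise because the perturbation turns the thin direction of the target into a momentum.

## 1 Introduction

Bayesian inference often requires samples from a density whose mass lies close to a curved surface. This happens whenever the data determine one nonlinear function of the parameters much more precisely than the others. The *unadjusted Langevin algorithm* (ULA) is slow on such *ridged* targets. The width of the ridge sets its step size, while the length of the ridge sets the distance it must travel.

There are two standard ways to accelerate Langevin dynamics. *Reversible perturbations* precondition both drift and noise (Girolami and Calderhead, 2011; Titsias, 2023). *Irreversible perturbations* add a drift $J\nabla\log\pi$ with $J^\top=-J$. In continuous time the latter improve spectral gaps and asymptotic variances (Hwang et al., 2005; Rey-Bellet and Spiliopoulos, 2015), and the optimal $J$ is known for Gaussian targets (Lelièvre et al., 2013). In discrete time, the gain competes with added stiffness and bias (Duncan et al., 2016; Lu and Spiliopoulos, 2018).

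Zhu et al. (2026) balance these effects by minimizing a proxy for the bias under a spectral constraint, with the Fisher information matrix standing in for a Gaussian precision. For Gaussians, however, a constant preconditioner already removes all ill-conditioning. Their Appendix F gives numerical evidence that irreversible perturbations can outperform preconditioning when the local geometry varies, and leaves the theory open.

This paper proves such an advantage for ridged targets in every dimension, with discretization error fully counted. Table 1 summarizes the results. The last row is the fourth root of the reversible cost, whereas lifting a reversible process gains at most a square root in relaxation time (Eberle and Lörler, 2024).

| Scheme (one gradient per iteration) | Iterations | Matching lower bound |
|---|---|---|
| ULA, any constant preconditioner | $\Omega(\varepsilon^{-2})$ | |
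| ULA, Fisher-optimal perturbation | $\Omega(\varepsilon^{-2})$ | |
| Unadjusted leapfrog, any constant mass matrix | $\Omega(\varepsilon^{-1})$ | |
| ULA, perturbation of size $1/\varepsilon$ | $O(\varepsilon^{-1})$ | non-convex planar ridges |
| The same, with gradient extrapolation | $O(\varepsilon^{-1/2})$ | all planar ridges |

*Table 1: Cost at fixed accuracy on a ridge of width $\varepsilon$. Our perturbation is a constant matrix when $d=2$. For $d\ge3$ it is redrawn a bounded number of times.*

Several earlier works are close to ours. The magnitude $1/\varepsilon$ is that of the optimal perturbation for a two-dimensional Gaussian (Lelièvre et al., 2013). Ali et al. (2026) use a tuned skew matrix to remove the stiffness of a penalty in a linearized model. Duncan et al. (2016) observe large variance reductions numerically on a warped Gaussian. Beskos et al. (2018) derive scaling limits for random walk Metropolis on ridges.

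Samplers that solve for the constraint explicitly can avoid the dependence on $\varepsilon$ (Au et al., 2023), and Sharma and Zhang (2021) study irreversible samplers on submanifolds. The schemes considered here only form linear combinations of gradients. We know of no earlier proof that an irreversible perturbation of ULA beats every constant preconditioner by an unbounded factor at equal bias.

Section 2 defines the targets, the schemes and their cost. Section 3 constructs the perturbation and states the upper bounds. Section 4 gives the lower bounds, and Section 5 discusses limitations. The proofs are in Appendices A and B.

## 2 Background on sampling from ridged targets

Let $d\ge2$ and

$$
\pi_\varepsilon\propto e^{-V},\qquad V(x)=\frac{f(x)^2}{2\varepsilon^2}+W(x).
$$

This is the posterior for a prior $e^{-W}$ and one observation with noise level $\varepsilon$. We assume throughout that:

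- $f$ and $W$ are smooth, $W\ge0$, and $\int(1+|\nabla f|^2+|\nabla W|^2)e^{-W-f^2}dx<\infty$;
- for some $r_0>0$, the tube $\mathcal T=\{|f|\le r_0\}$ is compact and $\nabla f\ne0$ on it;
- the ridge $M=\{f=0\}$ is nonempty and connected.

A non-convex planar example is $f=x_1^2+(x_2-x_1^2)^2-1$ with $W=|x|^2/2$.

Let $\Pi:\mathcal T\to M$ be the projection along the flow of $\nabla f/|\nabla f|^2$, and put

$$
\Theta_\varepsilon(x)=\big(\Pi(x),\,f(x)/\varepsilon\big)\in M\times\mathbb R .
$$

This map is a diffeomorphism of $\mathcal T$ onto its image. We send points outside $\mathcal T$ to a cemetery state. By the coarea formula, the image of $\pi_\varepsilon$ converges in total variation to

$$
\pi_0(dq,dp)\propto e^{-W(q)-p^2/2}\,\frac{\sigma(dq)}{|\nabla f(q)|}\,dp,
$$

where $\sigma$ is surface measure. We write $\|\mu-\nu\|_{\rm TV}=\sup_S|\mu(S)-\nu(S)|$.

### 2.1 Discretization schemes

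**Langevin schemes.** Take a step size $h>0$, a preconditioner $D\succeq0$ normalized by $\|D\|=1$, and skew-symmetric matrices $J_n$. With i.i.d. standard Gaussian vectors $Z_n$ and $X_{-1}=X_0$, let

$$
X_{n+1}=X_n-hD\nabla V(X_n)-hJ_n\big[(1+\theta)\nabla V(X_n)-\theta\nabla V(X_{n-1})\big]+\sqrt{2hD}\,Z_n. \tag{1}
$$

For $\theta=0$ this is *ULA* with a preconditioner and an irreversible perturbation. We call the case $\theta=\frac12$ *extrapolated ULA*. It applies the classical two-step Adams–Bashforth rule to the irreversible term alone. Reusing the previous gradient in this way is also familiar from saddle-point optimization (Popov, 1980).

**Leapfrog schemes.** Let $\Sigma\succ0$ be the squared step size times the inverse mass matrix. Draw $U_0\sim\mathcal N(0,\Sigma)$ independently of $X_0$, and set

$$
X_{n+1}=X_n+U_n-\tfrac12\Sigma\nabla V(X_n). \tag{2}
$$

The next velocity $U_{n+1}$ is obtained from $U_n-\frac12\Sigma[\nabla V(X_n)+\nabla V(X_{n+1})]$ by any refreshment rule. This covers unadjusted Hamiltonian Monte Carlo with arbitrary trajectory lengths, and the OBABO discretization of kinetic Langevin dynamics with arbitrary friction.

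### 2.2 Bias, mixing and stability

Let $E_n=V(X_n)$ for (1), and $E_n=V(X_n)+\frac12U_n^\top\Sigma^{-1}U_n$ for (2).

**Definition.** A scheme is *$\delta$-accurate in $N$ iterations* if the following hold.

- **(A1) Bias.** If $X_0\sim\pi_\varepsilon$, then $\|\mathrm{Law}(X_n)-\pi_\varepsilon\|_{\rm TV}\le\delta$ for all $n\le N$.
- **(A2) Mixing.** If $\mathrm{Law}(X_0)\le2\pi_\varepsilon$, then $\|\mathrm{Law}(X_N)-\pi_\varepsilon\|_{\rm TV}\le\delta$.
- **(A3) Stability.** If $X_0\sim\pi_\varepsilon$, then $\mathbb P\big(N^{-1}\sum_{n<N}E_n>\delta^{-2}\big)\le\delta$.

Condition (A3) is a divergence test of the kind used by Zhu et al. (2026): an empirical average should rarely exceed a large threshold. From now on, $0<\delta\le\delta_0$ is fixed, where $\delta_0$ is a small constant depending only on $f$ and $W$.

## 3 Design of irreversible perturbations for ridges

Let $K$ be a bounded random skew-symmetric matrix such that

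$$
\mathbb P(u\cdot Kv=0)=0\quad\text{for all orthogonal unit vectors }u,v. \tag{3}
$$

The uniform law on the unit sphere of skew-symmetric matrices satisfies (3) in every dimension. In the plane, so does any deterministic $K\ne0$.

> **Algorithm 1.** Input: $\theta\in\{0,\frac12\}$, an integer $T$, and $\tau>0$ with $1/\tau\in\mathbb N$.
>
> 1. Draw independent copies $K_0,\dots,K_{T-1}$ of $K$.
> 2. Run (1) for $N=T/\tau$ iterations with $D=I$, $h=\tau\varepsilon^2$ and $J_n=K_{\lfloor n\tau\rfloor}/\varepsilon$.

The perturbation uses the width of the ridge and nothing about its shape. All laws below include the randomness of the $K_i$.

### 3.1 Illustration: a thin annulus

Take $d=2$, $f=(|x|^2-1)/2$ and $W=0$, and let $K$ be a rotation by a right angle. Write $\xi=f/\varepsilon$, which is of order one under the target.

The reversible part of a step moves $x$ by only $O(\varepsilon\sqrt\tau)$, but it advances $\xi$ by one step of size $\tau$ of an Ornstein–Uhlenbeck process. The irreversible part is $x\mapsto x-\tau\xi Kx$, which turns $x$ through an angle of about $\tau\xi$. So $\xi$ acts as an angular velocity, and the chain travels around the annulus in about $1/\tau$ steps.

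The Euler step follows a tangent line, and so increases $\xi$ by $\tau^2\xi^2|x|^2/(2\varepsilon)$. Over $1/\tau$ steps this error is of order $\tau/\varepsilon$, which suggests the restriction $\tau\ll\varepsilon$. Extrapolation predicts the gradient at the midpoint of the coming step, so the step follows a chord instead. Chords of length $\sqrt\varepsilon$ stay inside the annulus.

### 3.2 The thin direction as a momentum

For a general ridge, consider the following process on $M\times\mathbb R$, where $K_t=K_{\lfloor t\rfloor}$, $B$ is a Brownian motion in $\mathbb R^d$, and gradients are evaluated at $q_t$:

$$
\begin{aligned}
dq_t&=-p_t\,K_t\nabla f\,dt,\\
dp_t&=-\nabla f\cdot K_t\nabla W\,dt-|\nabla f|^2p_t\,dt+\sqrt2\,\nabla f\cdot dB_t .
\end{aligned} \tag{4}
$$

This is kinetic Langevin dynamics along the tangent field $K_t\nabla f$. Its transport part conserves both $p^2/2+W$ and the measure $|\nabla f|^{-1}\sigma\otimes dp$. The remaining part has generator $|\nabla f|^2(\partial_p^2-p\partial_p)$. Hence $\pi_0$ is invariant. Let $P_T(z,\cdot)$ be the law at time $T$ from $z$.

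**Theorem 1 (Kinetic limit in total variation).** *Fix an integer $T\ge d$ and $R>0$. Run Algorithm 1 with $\varepsilon\to0$ and*

$$
\tau/\varepsilon\to0\quad\text{if }\theta=0,\qquad\qquad\tau/\sqrt\varepsilon\to0\quad\text{if }\theta=\tfrac12. \tag{5}
$$

*(i) Uniformly over initial points $x$ with $|f(x)|\le R\varepsilon$,*

$$
\big\|\mathrm{Law}(\Theta_\varepsilon(X_N))-P_T(\Theta_\varepsilon(x),\cdot)\big\|_{\rm TV}\to0 .
$$

*(ii) If $X_0\sim\pi_\varepsilon$, then $\max_{n\le N}\|\mathrm{Law}(X_n)-\pi_\varepsilon\|_{\rm TV}\to0$.*

*(iii) As $T\to\infty$, $\|P_T(z,\cdot)-\pi_0\|_{\rm TV}\to0$ locally uniformly in $z$.*

The proof is in Appendix A. The case $\theta=\frac12$ does not follow from the classical order of the Adams–Bashforth rule, because the momentum is only as regular as Brownian motion. Adding the local errors in absolute value gives $\tau^{3/2}/\varepsilon$, which diverges when $\tau$ is close to $\sqrt\varepsilon$. We show that these errors telescope, up to the quadratic variation of the momentum.

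### 3.3 Iteration complexity

**Theorem 2 (Square-root and fourth-root speedups).** *For every $R>0$ there are $T$ and $c>0$, depending only on $f,W,\delta,R$ and the law of $K$, with the following property. Suppose $\varepsilon\le c$, and*

$$
\tau\le c\,\varepsilon\quad\text{if }\theta=0,\qquad\qquad\tau\le c\sqrt\varepsilon\quad\text{if }\theta=\tfrac12 .
$$

*Then Algorithm 1 is $\delta$-accurate in $N=T/\tau$ iterations. Moreover, $\|\mathrm{Law}(X_N)-\pi_\varepsilon\|_{\rm TV}\le\delta$ from every initial point with $|f(x)|\le R\varepsilon$.*

*In particular, $O(\varepsilon^{-1})$ gradient evaluations suffice for ULA, and $O(\varepsilon^{-1/2})$ suffice for extrapolated ULA.*

The proof is in Appendix A.4.

## 4 Lower bounds and comparison with other designs

**Theorem 3 (Lower bounds).** *Suppose a scheme is $\delta$-accurate in $N$ iterations. The following hold for all sufficiently small $\varepsilon$. The constant $c>0$ and the threshold on $\varepsilon$ depend only on $f,W,\delta$, and in (i) on $b$.*

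*(i) For ULA with any $h$ and $D$, and any constant $J$ with $\|J\|\le b$, we have $N\ge c\,\varepsilon^{-2}$. This includes $J=0$.*

*(ii) For every leapfrog scheme (2), we have $N\ge c\,\varepsilon^{-1}$.*

*(iii) Let $d=2$, and suppose the curvature of $M$ takes both signs. For ULA with any $h$, any $D$ and any constant $J$, we have $N\ge c\,\varepsilon^{-1}$.*

*(iv) Let $d=2$. For extrapolated ULA, initialized as in (1), with any $h$, any $D$ and any constant $J$, we have $N\ge c\,\varepsilon^{-1/2}$.*

The proof is in Appendix B. On non-convex planar ridges, Theorems 2 and 3(iii) solve the design problem for ULA up to a constant factor: the least cost over all $(h,D,J)$ is $\Theta(\varepsilon^{-1})$.

**The Fisher-based design.** Let $\mathcal F=\mathbb E_{\pi_\varepsilon}[\nabla V\nabla V^\top]$. Problem (P3) of Zhu et al. (2026) minimizes $-\mathrm{Tr}(J\mathcal FJ\mathcal F)$ over skew-symmetric $J$, subject to every eigenvalue of $(I+J)\mathcal F$ having real part $\mathrm{Tr}(\mathcal F)/d$. They prove that the minimum is $\|\mathcal F\|_F^2-(\mathrm{Tr}\,\mathcal F)^2/d$.

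**Corollary 4.** *ULA with $D=I$, any step size and any solution $J$ of (P3) needs $\Omega(\varepsilon^{-2})$ iterations to be $\delta$-accurate.*

The proof is in Appendix B.4.

**Remark.** At a typical point the Hessian is $H=\varepsilon^{-2}\nabla f\nabla f^\top+O(\varepsilon^{-1})$. Since $\nabla f\cdot J\nabla f=0$, the leading term of $\mathrm{Tr}(JHJH)$ vanishes for every $J$, whichever way the ridge faces. The Fisher matrix averages over all normal directions and loses this cancellation, so it overstates the bias caused by a large perturbation. On the annulus, (P3) returns $J=0$.

## 5 Conclusion

A constant preconditioner cannot follow a curved ridge. The drift $J\nabla V$ follows it automatically, even when $J$ does not depend on the state. This difference survives discretization and changes the cost from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, or to $\varepsilon^{-1/2}$ if one gradient is stored.

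The results have three limitations. First, we have not tracked the dependence on $d$ or $\delta$. Second, the upper bounds cover any fixed number of mixing times, but say nothing about an invariant measure, which an explicit scheme with large $J$ need not have. Third, the ridge has codimension one. With several thin directions, a generic $J$ couples them to each other and creates fast oscillations. It also remains open whether Theorem 3(iii) holds for convex curves.

## Appendix A. Proofs of the upper bounds

### A.1 Pathwise convergence

Put $w=\sqrt2B$ and $\zeta=p-\nabla f(q)\cdot w$. Integration by parts and skew-symmetry turn (4) into an ordinary differential equation, as in the Doss–Sussmann method:

$$
\dot q=-pK_t\nabla f,\qquad
\dot\zeta=\Lambda_t(q,\zeta,w):=-|\nabla f|^2p-\nabla f\cdot K_t\nabla W-p\,\nabla f\cdot K_t\nabla^2f\,w, \tag{6}
$$

where $p=\zeta+\nabla f(q)\cdot w$. This makes sense for every continuous $w$ with $w(0)=0$. Solutions are global, since $q$ stays on $M$ and $\Lambda$ is affine in $\zeta$. They depend smoothly on the initial point and on $w$ in the uniform norm.

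To reach total variation, we need convergence together with first derivatives in a parameter. Let $O\subset\mathbb R^m$ be a closed ball and let $\mathfrak B=C^1(O)$. This is a Banach algebra, and composition with a smooth function is bounded and Lipschitz on its bounded sets. Taylor estimates therefore hold in the norm of $\mathfrak B$, by the integral form of the remainder.

**Proposition 5.** *Fix $K_0,\dots,K_{T-1}$ and a continuous $w:[0,T]\to\mathfrak B^d$ with $w(0)=0$, and write $w_n=w(n\tau)$. Take a sequence $(\varepsilon,\tau)$ satisfying (5), along which $\sum_{n<N}\|w_{n+1}-w_n\|^2$ is bounded. Run Algorithm 1 with $\varepsilon(w_{n+1}-w_n)$ in place of $\sqrt{2h}Z_n$, and put $\xi_n=f(X_n)/\varepsilon$. If $(X_0,\xi_0)\to(q_0,p_0)$ in $\mathfrak B^{d+1}$, then*

$$
\max_{n\le N}\big\|(X_n,\xi_n)-(q_{n\tau},p_{n\tau})\big\|\to0 .
$$

*Proof.* All norms and $O(\cdot)$ terms are in $\mathfrak B$. Let $\eta=\tau^2/\varepsilon$, which tends to zero in both cases. For a sequence $a_n$, write $\hat a_n=a_n+\theta(a_n-a_{n-1})$, with $a_n=a_0$ for $n<0$. Define

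$$
Y_n=X_n-\varepsilon w_n,\qquad\zeta_n=f(Y_n)/\varepsilon,\qquad g_n=\varepsilon\nabla V(X_n)=\xi_n\nabla f(X_n)+\varepsilon\nabla W(X_n).
$$

Writing $K$ for the matrix used at step $n$, we have

$$
Y_{n+1}=Y_n-\tau v_n,\qquad v_n=\varepsilon g_n+K\hat g_n,\qquad
\xi_n=\zeta_n+\int_0^1\nabla f(Y_n+s\varepsilon w_n)\cdot w_n\,ds. \tag{7}
$$

Let $n_*$ be the first index at which $(Y_n,\zeta_n)$ is at distance more than $1$ from the solution of (6) at time $n\tau$. Set $n_*=N$ if there is no such index. For $n<n_*$, the quantities $Y_n,\xi_n,g_n,v_n$ are bounded.

**Step 1: One iteration.** Let $\bar Y=(Y_n+Y_{n+1})/2$, $\nu=\nabla f(\bar Y)$ and $H=\nabla^2f(\bar Y)$. The midpoint rule gives

$$
\zeta_{n+1}-\zeta_n=-\tau\,\nu\cdot g_n-\frac\tau\varepsilon\,\nu\cdot K\hat g_n+O(\tau\eta).
$$

Since $\nu\cdot K\nu=0$, for $j\in\{n-1,n\}$ we have

$$
\nu\cdot Kg_j=\xi_j\,\nu\cdot KH(X_j-\bar Y)+\varepsilon\,\nu\cdot K\nabla W(\bar Y)+O\big((\tau+\varepsilon)^2\big).
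$$

Suppose $n\tau$ is not an integer, so that steps $n-1$ and $n$ use the same matrix. Then $v_j=\hat\xi_jK\nu+O(\tau+\varepsilon)$ for both values of $j$, and

$$
X_n-\bar Y=\varepsilon w_n+\tfrac\tau2v_n,\qquad X_{n-1}-\bar Y=\varepsilon w_{n-1}+\tfrac\tau2v_n+\tau v_{n-1}.
$$

Put $s_n=\xi_n-\xi_{n-1}$. Substitution gives

$$
\zeta_{n+1}-\zeta_n=\tau\Lambda_{n\tau}(Y_n,\zeta_n,w_n)-\eta\,c_nr_n+e_n, \tag{8}
$$

where

$$
c_n=\nu\cdot KHK\nu,\qquad r_n=\tfrac12\hat\xi_n^2-\theta\,\xi_{n-1}\hat\xi_{n-1},
$$

$$
\|e_n\|\le C\tau\big(\eta+\tau+\varepsilon+\theta\|s_n\|+\theta\|w_n-w_{n-1}\|\big).
$$

At the $T$ indices where $n\tau$ is an integer, we still have $X_j-\bar Y=\varepsilon w_j+O(\tau)$. So (8) holds there with an additional $O(\eta)$ in $e_n$.

We claim that the partial sums of $-\eta c_nr_n+e_n$ over $n<n_*$ tend to zero uniformly. For $\theta=0$ this is immediate, because $N\eta=T\tau/\varepsilon\to0$.

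**Step 2: Cancellation for $\theta=\frac12$.** Here $\|r_n\|\le C(\|s_n\|+\|s_{n-1}\|)$. By (7) and (8),

$$
\|s_{n+1}\|\le C\big(\tau+\|w_{n+1}-w_n\|\big)+C\eta\big(\|s_n\|+\|s_{n-1}\|+\mathbf 1_{n\tau\in\mathbb Z}\big).
$$

Square and sum over $n<n_*$. For small $\eta$, the terms in $s$ on the right can be absorbed on the left, so

$$
\sum_{n\le n_*}\|s_n\|^2\le C. \tag{9}
$$

By Cauchy–Schwarz, $\tau\sum(\|s_n\|+\|w_n-w_{n-1}\|)\le C\sqrt\tau$. Hence $\sum\|e_n\|\to0$.

Now put $Q_n=\xi_n\hat\xi_n+\frac14\xi_n^2$. Since $\hat\xi_n=\xi_n+s_n/2$, we have $\hat\xi_n^2-\xi_n\hat\xi_n=\frac14(\xi_n^2-\xi_{n-1}^2)+\frac12s_n^2$. This gives the exact identity

$$
2r_n=Q_n-Q_{n-1}+\tfrac12s_n^2 .
$$

The $Q_n$ are bounded. The sequence $c_n$ is bounded and has bounded total variation, because it changes by $O(\tau)$ except at the $T$ exceptional indices. Summation by parts and (9) show that all partial sums of $c_nr_n$ are bounded. Since $\eta\to0$, the claim follows.

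**Step 3: Conclusion.** By (7), $\xi_n=\zeta_n+\nabla f(Y_n)\cdot w_n+O(\varepsilon)$ and

$$
Y_{n+1}-Y_n=-\tau\xi_nK\nabla f(Y_n)+\tau\,O(\tau+\varepsilon+\theta\|s_n\|).
$$

Thus $(Y_n,\zeta_n)$ satisfies the Euler recursion for (6), up to errors whose partial sums tend to zero uniformly. The exact solution does too, by uniform continuity of $w$. The discrete Gronwall inequality shows that their distance tends to zero uniformly over $n\le n_*$. So eventually $n_*=N$, and the proposition follows. ∎

### A.2 From pathwise convergence to total variation

The next lemma is an elementary case of the stratification method of Davydov et al. (1998).

**Lemma 6.** *Let $\Phi_j\to\Phi$ in $C^1(O)$ be maps into a $d$-dimensional manifold, and let $\mu$ be a finite absolutely continuous measure on $O$. Then*

$$
\limsup_j\|(\Phi_j)_\#\mu-\Phi_\#\mu\|_{\rm TV}\le\mu\{\operatorname{rank}d\Phi<d\}.
$$

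*The image under $\Phi$ of $\mu$ restricted to the full-rank set is absolutely continuous.*

*Proof.* Near an interior point of full rank, append $m-d$ coordinate functions to $\Phi$ to obtain a diffeomorphism on a small ball. For large $j$, the same completion of $\Phi_j$ is a diffeomorphism on that ball, and the inverses and Jacobians converge locally uniformly.

For a continuous density compactly supported in the ball, the image densities converge pointwise, and so in $L^1$ by Scheffé's lemma. Dropping the appended coordinates does not increase total variation, and it preserves absolute continuity. Finite sums of such densities approximate the restriction of $\mu$ to the full-rank set. ∎

Fix smooth paths $\omega_1,\omega_2,\dots$ starting at $0$ whose derivatives form an orthonormal basis of $L^2([0,T];\mathbb R^d)$. Write $z_t=(q_t,p_t)$.

**Lemma 7.** *Fix $z_0$ and $T\ge d$. Almost surely, the derivatives of $z_T$ with respect to $w$ in the directions $\omega_i$ span the tangent space of $M\times\mathbb R$.*

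*Proof.* Let $\Psi_t$ be the derivative of the flow $z_0\mapsto z_t$, which is invertible. Variation of constants gives

$$
\partial_{\omega_i}z_T=\Psi_T\int_0^T\big(\nabla f(q_t)\cdot\dot\omega_i(t)\big)\,\Psi_t^{-1}\partial_p\,dt .
$$

Differentiating the coefficients of (4) in $p$ gives

$$
\frac d{dt}\Psi_t^{-1}\partial_p=\Psi_t^{-1}\big(K_t\nabla f(q_t),0\big)+|\nabla f(q_t)|^2\,\Psi_t^{-1}\partial_p .
$$

Both identities hold for smooth $w$. In integrated form they extend to continuous $w$ by (6).

Suppose a covector $\lambda$ at $z_0$ annihilates every $\Psi_T^{-1}\partial_{\omega_i}z_T$. The first identity gives $\lambda(\Psi_t^{-1}\partial_p)=0$ for all $t$. The second then gives $\lambda(\Psi_j^{-1}(K_j\nabla f(q_j),0))=0$ at each integer $j<T$. So $\lambda$ annihilates

$$
L_i=\operatorname{span}\big\{\Psi_j^{-1}\partial_p\ \ (0\le j\le i),\quad\Psi_j^{-1}(K_j\nabla f(q_j),0)\ \ (0\le j<i)\big\}
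$$

for every $i\le T$.

The triple $(L_i,\Psi_i,q_i)$ is independent of $K_i$. If $\dim L_i<d$, then $\Psi_iL_i$ is a proper subspace containing $\partial_p$, so it meets $T_{q_i}M\times\{0\}$ in a proper subspace. By (3), the vector $(K_i\nabla f(q_i),0)$ almost surely lies outside it, and then $\dim L_{i+1}>\dim L_i$. Since $\dim L_0=1$, we get $\dim L_{d-1}=d$ almost surely. Hence $\lambda=0$. ∎

### A.3 Proof of Theorem 1

Realize $Z_n$ as $(B_{(n+1)\tau}-B_{n\tau})/\sqrt\tau$. It suffices to prove each convergence along a subsequence of any given sequence. We may therefore assume that the discrete quadratic variations of $B$ converge almost surely, so that Proposition 5 applies with $w=\sqrt2B$.

**(i)** By compactness, we may assume $\Theta_\varepsilon(X_0)\to z$. Write

$$
B=B^{(m)}+\sum_{i\le m}a_i\omega_i,
$$

where $a\sim\mathcal N(0,I_m)$ is independent of $B^{(m)}$. Condition on $B^{(m)}$ and the $K_i$, and regard $a\in O$ as the parameter. Proposition 5 shows that $\Theta_\varepsilon(X_N)\to z_T$ in $C^1(O)$. By Lemma 6 and the reverse Fatou lemma,

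$$
\limsup\|\mathrm{Law}(\Theta_\varepsilon(X_N))-P_T(z,\cdot)\|_{\rm TV}
\le\mathbb P(a\notin O)+\mathbb P\big(\operatorname{rank}(\partial_{\omega_i}z_T)_{i\le m}<d\big).
$$

Let $O$ increase to $\mathbb R^m$, and then let $m\to\infty$. By Lemma 7 the right side tends to zero.

The same argument applies to solutions of (6) whose initial points converge to $z$. It shows that $z\mapsto P_T(z,\cdot)$ is continuous in total variation, which completes (i). Lemmas 6 and 7 also give $P_T(z,\cdot)\ll\pi_0$.

**(ii)** At a cost of $o(1)$ in total variation, take $X_0=\Theta_\varepsilon^{-1}(z)$ with $z\sim\pi_0$. Consider indices $n$ with $n\tau\to t\in[0,T]$. Condition on $B$ and the $K_i$, and use $z$, in a coordinate ball, as the parameter.

Proposition 5 gives $\Theta_\varepsilon(X_n)\to z_t$ in $C^1$, and $z\mapsto z_t$ has full rank everywhere. By Lemma 6 and a partition of unity, the law of $\Theta_\varepsilon(X_n)$ converges in total variation to that of $z_t$, which is $\pi_0$. Since $\Theta_\varepsilon$ is injective on $\mathcal T$, (ii) follows.

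**(iii)** Let $(\mathsf z_n)$ be the stationary chain with kernel $P=P_d$, and let $A$ be a tail event. Choose versions $u_n(z)=\mathbb P(A\mid\mathsf z_n=z)$ of the form $P\tilde u_n$ with $0\le\tilde u_n\le1$. These are equicontinuous, by the continuity of $P$ in total variation.

Martingale convergence gives $u_n(\mathsf z_n)\to\mathbf 1_A$, so $\int u_n(1-u_n)\,d\pi_0\to0$. A subsequence of $u_n$ converges locally uniformly to a continuous function. This function takes only the values $0$ and $1$, because $\pi_0$ has full support. It is constant, because $M\times\mathbb R$ is connected. Since $\mathbb P(A)=\int u_n\,d\pi_0$, the tail $\sigma$-field is trivial.

If the chain starts from a density $u$ with respect to $\pi_0$, its density at time $n$ is

$$
\mathbb E[u(\mathsf z_0)\mid\mathsf z_n]=\mathbb E[u(\mathsf z_0)\mid\mathsf z_n,\mathsf z_{n+1},\dots].
$$

This tends to $1$ in $L^1$ by reverse martingale convergence. As $P(z,\cdot)\ll\pi_0$, the continuous functions $z\mapsto\|P_T(z,\cdot)-\pi_0\|_{\rm TV}$ decrease to zero. Dini's theorem gives local uniformity. ∎

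### A.4 Proof of Theorem 2

Increase $R$ so that $2\pi_\varepsilon(|f|>R\varepsilon)\le\delta/2$ for small $\varepsilon$. By Theorem 1(iii), choose $T\ge d$ with $\|P_T(z,\cdot)-\pi_0\|_{\rm TV}\le\delta/4$ on $M\times[-R,R]$.

Consider any sequence satisfying (5). By Theorem 1(i), the error from every point with $|f|\le R\varepsilon$ is eventually at most $\delta/2$. This also gives (A2). Theorem 1(ii) gives (A1).

By Proposition 5, when $X_0\sim\pi_\varepsilon$ the average energy converges in law to $T^{-1}\int_0^T(p_t^2/2+W(q_t))\,dt$. This has mean $\frac12+\int W\,d\pi_0$. Markov's inequality gives (A3) eventually, provided $\delta_0(\frac12+\int W\,d\pi_0)<1$.

If no $c>0$ had the stated property, taking $c=1/j$ would produce a sequence satisfying (5) along which one of these conclusions always fails. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Preliminaries

Throughout, $X_0\sim\pi_\varepsilon$ and $\xi_n=f(X_n)/\varepsilon$. Constants $c,C$ may depend on $f,W,\delta,b$.

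Each set called *large* below has $\pi_\varepsilon$-mass at least $\beta$ for small $\varepsilon$, where $\beta>0$ depends only on $f$ and $W$. In each case this follows from the convergence to $\pi_0$, whose density is positive and continuous. We take $\delta_0\le\beta^2/10$.

For a unit vector $e$, let $m_e$ maximize $e\cdot x$ over $M$. Then $\nabla f(m_e)$ is parallel to $e$. So there are $c_0>0$ and $0<r<\operatorname{diam}(M)/4$, independent of $e$, such that $|e\cdot\nabla f|\ge c_0$ on the ball $B(m_e,r)\subset\mathcal T$.

Put $\Gamma_n=1+\xi_n^2+|Z_n|^2$. For a leapfrog scheme, $Z_n$ stands for $\Sigma^{-1/2}U_n$.

**Lemma 8.** *A scheme that is $\delta$-accurate in $N$ iterations has the following properties.*

*(a) $h\le C\varepsilon^2$ for (1), and $\|\Sigma\|\le C\varepsilon^2$ for (2).*

*(b) If $S$ and $S'$ are large, then $\mathbb P(X_0\in S,\,X_N\in S')\ge8\delta$.*

*(c) On an event $\mathcal G$ of probability at least $1-3\delta$,*

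$$
\sum_{n<N}\Gamma_n\le CN,\qquad|\xi_0|+|\xi_N|\le C,\qquad\max_{n\le N}|f(X_n)|\le C\varepsilon\sqrt N .
$$

*Proof.* (a) Given $X_0$, the point $X_1$ is Gaussian with covariance $2hD$ or $\Sigma$. Let $s^2$ be its top eigenvalue, with unit eigenvector $e$. The set $S=B(m_e,r)\cap\{|f|\le\varepsilon\}$ is large, and it meets each line parallel to $e$ in length at most $2\varepsilon/c_0$. By (A1), $\beta-\delta\le\mathbb P(X_1\in S)\le C\varepsilon/s$.

(b) Apply (A2) to the initial density $1+\mathbf 1_S-\pi_\varepsilon(S)$, and use (A1). The probability is then at least $\pi_\varepsilon(S)\pi_\varepsilon(S')-2\delta\ge8\delta$.

(c) Use (A3) for the energies, Markov's inequality for the Gaussian noise, and (A1) for $\xi_N$. The last bound follows from the first two. ∎

Applying (b) to two large sets a fixed distance apart shows that

$$
|X_N-X_0|\ge c\quad\text{on a part of }\mathcal G\text{ of positive probability}. \tag{10}
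$$

We also use that $|\nabla V|\le C(1+|f|/\varepsilon)/\varepsilon$ on $\mathcal T$.

### B.2 Proof of Theorem 3(i) and (ii)

**(ii)** We may assume $N\le1/\varepsilon$. On $\mathcal G$ the iterates then lie in $\mathcal T$, and Lemma 8(a) gives $|X_{n+1}-X_n|\le C\varepsilon\sqrt{\Gamma_n}$. So $|X_N-X_0|\le C\varepsilon N$, and (10) gives the result.

**(i)** Let $e$ be a top eigenvector of $D$. On $B(m_e,r)$ we have $\nabla f\cdot D\nabla f\ge c_0^2$. The field

$$
u=\frac{(D+J)\nabla f}{\nabla f\cdot D\nabla f}
$$

therefore has uniformly bounded derivatives there, and $u\cdot\nabla f=1$.

Take a smooth $\varphi_0:M\to[0,1]$ that equals $1$ on $M\cap B(m_e,r/4)$ and is supported in $B(m_e,r/2)$. Extend it as a constant along the flow lines of $u$ for times $|s|\le2r_1$, where $r_1>0$ is a small constant. Multiply by a cutoff in $s=f$, and extend by zero. This gives a function $\varphi$ with $\|\varphi\|_{C^2}\le C$ and

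$$
\nabla\varphi\cdot(D+J)\nabla f=0\quad\text{on }\{|f|\le r_1\}.
$$

The sets $\{\varphi=1\}$ and $\{\varphi=0\}$ are large.

Suppose $\varepsilon^2N$ is below a small constant. On $\mathcal G$ the iterates then lie in $\{|f|\le r_1\}$, and $|X_{n+1}-X_n|\le C\varepsilon\sqrt{\Gamma_n}$. Taylor's formula gives

$$
\varphi(X_N)-\varphi(X_0)=\sum_{n<N}\nabla\varphi(X_n)\cdot\sqrt{2hD}\,Z_n+O(\varepsilon^2N).
$$

The sum is a martingale with variance at most $C\varepsilon^2N$. So with probability at least $1-4\delta$,

$$
|\varphi(X_N)-\varphi(X_0)|\le C\big(\varepsilon\sqrt N+\varepsilon^2N\big)<1 .
$$

This contradicts Lemma 8(b). ∎

### B.3 Proof of Theorem 3(iii) and (iv)

Let $d=2$. Write $h=\gamma\varepsilon^2$ and $hJ=\ell\varepsilon\mathsf R$, where $\ell\ge0$ and $\mathsf R$ is one of the two rotations by a right angle. By Lemma 8(a), $\gamma\le C$. Put

$$
\mathsf t=-\mathsf R\nabla f,\qquad k=\tfrac12\nabla^2f[\mathsf t,\mathsf t],\qquad\alpha=\nabla f\cdot D\nabla f .
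$$

On $M$, the field $\mathsf t$ is tangent, and $k$ is the curvature times a nowhere vanishing factor.

If either statement fails, there is a sequence of $\delta$-accurate schemes with $\varepsilon\to0$ and $\varepsilon N\to0$. Pass to a subsequence on which $\mathsf R$ is fixed and $D\to D_\infty$. On $\mathcal G$, all iterates lie within $o(\sqrt\varepsilon)$ of $M$. The first two steps apply to both values of $\theta$.

**Step 1: $\ell N\ge c$.** On $\mathcal G$, the path has total length at most $C(\ell+\varepsilon)N$. The claim follows from (10). In particular, $\ell/\varepsilon\to\infty$.

**Step 2: $\ell\le C\sqrt\varepsilon$.** Choose a short closed arc $I\subset M$ on which $k\ne0$. Near $I$, the restriction of $f$ to any line has $|f'|+|f''|\ge c$ and bounded third derivative. Hence every line meets the $\rho$-neighborhood of $I$ in length at most $C(\sqrt\rho+\rho)$.

Let $q=\Pi(X_0)$. Since $X_{-1}=X_0$, with probability at least $1-\delta$ we have

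$$
\big|X_1-q-\ell\xi_0\mathsf t(q)\big|\le C\varepsilon(1+\ell).
$$

Up to $o(1)$ in total variation, $\xi_0$ is standard Gaussian and independent of $q$. Apply (A1) to the large set $\{\Pi\in I,\ |f|\le\varepsilon\}$. With $\rho=C\varepsilon(1+\ell)$, this gives

$$
\beta-3\delta\le C(\sqrt\rho+\rho)/\ell ,
$$

which forces $\ell\le C\sqrt\varepsilon$.

Steps 1 and 2 prove (iv). For (iii), let $\theta=0$ and $\eta=\ell^2/\varepsilon$, so that $\ell=o(\eta)$.

**Step 3: A balance law for the thin coordinate.** Put $u=\mathsf t-(\gamma\varepsilon/\ell)D\nabla f$, which tends to $\mathsf t$ uniformly on $\mathcal T$. The update is

$$
X_{n+1}-X_n=\ell\xi_nu(X_n)+\varepsilon\sqrt{2\gamma D}\,Z_n+O(\ell\varepsilon). \tag{11}
$$

On $\mathcal G$, every step has length at most $C\ell\sqrt{\Gamma_n}\le C\sqrt{\varepsilon N}\to0$. Expanding $f$ to second order gives

$$
\xi_{n+1}-\xi_n=-\gamma\alpha(X_n)\xi_n+\eta k_n\xi_n^2+\nabla f(X_n)\cdot\sqrt{2\gamma D}\,Z_n+O(\ell\Gamma_n),
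$$

where $\max_n|k_n-k(X_n)|\to0$ uniformly on $\mathcal G$.

Let $\psi$ be supported in $\mathcal T$ with bounded $C^1$ norm. Summation by parts gives $\sum_n\psi(X_n)(\xi_{n+1}-\xi_n)=O(1+\ell N)$ on $\mathcal G$, and this is $O(\ell N)$ by Step 1. The noise terms weighted by $\psi(X_n)$ form a martingale with variance at most $C\gamma N$. Therefore, on a subset of $\mathcal G$ of probability at least $1-4\delta$,

$$
\gamma\sum_{n<N}(\psi\alpha)(X_n)\,\xi_n=\eta\sum_{n<N}\psi(X_n)\,k_n\xi_n^2+O\big(\ell N+\sqrt{\gamma N}\big). \tag{12}
$$

**Step 4: $\eta\le C\gamma$.** Take $\psi=k$ near $M$. Since $\sqrt{\gamma N}\le\gamma N+1$, equation (12) gives

$$
\eta\Big(\sum_{n<N}k(X_n)^2\xi_n^2-o(N)\Big)\le C(\gamma+\ell)N .
$$

For a small $c_1>0$, the set $\{x\in\mathcal T:k^2f^2\ge c_1\varepsilon^2\}$ is large. By (A1), the expected fraction of iterates in this set is at least $\beta-\delta$. So the fraction exceeds $\beta/4$ with probability at least $3\beta/4-\delta>4\delta$. On the intersection of the two events we get $\eta\le C(\gamma+\ell)$. Since $\ell=o(\eta)$, the claim follows. Equivalently,

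$$
\ell^2/\gamma\le C\varepsilon. \tag{13}
$$

**Step 5: Curvature of both signs traps the chain.** Fix disjoint closed arcs $I_+,I_-\subset M$, depending only on $f$, with $k>0$ on $I_+$ and $k<0$ on $I_-$. The normal direction turns strictly on each arc, and $D_\infty\neq0$. So each arc contains a closed subarc on which $\nabla f\cdot D_\infty\nabla f>0$.

Choose a smooth $\varphi_0:M\to[0,1]$ as follows. In the direction of $\mathsf t$, it rises from $0$ to $1$ on the subarc of $I_+$, falls back to $0$ on the subarc of $I_-$, and is locally constant elsewhere. Put $\varphi=\varphi_0\circ\Pi$. The sets $\{\varphi=1\}$ and $\{\varphi=0\}$ are large, since each contains the tube over one component of $M\setminus(I_+\cup I_-)$.

On a sufficiently thin fixed tube, define

$$
\psi=\frac{(\mathsf t\cdot\nabla\varphi_0)\circ\Pi}{\alpha},
$$

with $\psi=0$ where the numerator vanishes, and cut it off away from $M$. Its $C^1$ norm is bounded along the sequence. By the choice of signs, $\psi(X_n)k_n\ge0$ for every $n$ on $\mathcal G$, once $\varepsilon$ is small.

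By (11) and $\ell^2\le C\varepsilon$,

$$
\varphi(X_{n+1})-\varphi(X_n)=\ell\,(\psi\alpha)(X_n)\,\xi_n+O(\varepsilon\Gamma_n).
$$

Sum over $n$, and use (12) and (13). With probability at least $1-4\delta$,

$$
\varphi(X_N)-\varphi(X_0)\ge-C\frac\ell\gamma\big(\ell N+\sqrt{\gamma N}\big)-C\varepsilon N\ge-C\big(\varepsilon N+\sqrt{\varepsilon N}\big).
$$

The right side tends to zero. By Lemma 8(b), however, the left side equals $-1$ with probability at least $8\delta$. This contradiction proves (iii). ∎

### B.4 Proof of Corollary 4

The coarea formula and the integrability assumption give

$$
\varepsilon^2\mathcal F\to\int\nabla f\,\nabla f^\top d\pi_0 .
$$

The limit is positive definite, because every unit vector $e$ is normal to $M$ at $m_e$. By the optimal value quoted in Section 4, a solution of (P3) satisfies $\|\mathcal F^{1/2}J\mathcal F^{1/2}\|_F\le\|\mathcal F\|_F$. Hence $\|J\|\le\|\mathcal F\|_F/\lambda_{\min}(\mathcal F)$, which stays bounded as $\varepsilon\to0$. Theorem 3(i) applies. ∎
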